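\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\one}{{\mathbf 1}}

\title{Backdating parallel replica dynamics:\\ random fragments and path-dependent computing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the parallel step of Parallel Replica Dynamics when trajectory fragments have random lengths and computing times depend on the simulated paths. For a strong Markov process with a quasistationary distribution (QSD), we give a necessary and sufficient condition for spliced fragments to have the correct occupation measure up to every time, and we bound the error when it fails. We then introduce an asynchronous algorithm that ranks each fragment by the wall-clock time at which its replica was younger by a physical time $\tau$. Suppose that, from every starting point, the process conditioned to survive for time $\tau$ is within $\delta$ of the QSD in total variation. With $R$ replicas started at the QSD, and for all nonanticipating computing times, the law of the escape point is then correct to within $(R-1)\delta$. Related bounds cover the escape time, time averages, and arbitrary starting points. No simulation method that meets the same wall-clock deadline has a worst-case escape point error below $(R-1)\delta/(1+\sqrt{(R-1)\delta})^2$.
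\end{abstract}

\section{Introduction}

Stochastic models in molecular dynamics and chemical kinetics are often metastable: a trajectory settles into a region $U$ and leaves only after a long wait. Voter's Parallel Replica Dynamics (ParRep)~\cite{voter} divides this wait among $R$ processors. It rests on the quasistationary distribution (QSD) in $U$, as was shown for overdamped Langevin dynamics in~\cite{lebris} and for Markov chains in~\cite{aristoff15,als,wang}.

The most general consistency theorems that we know of are due to Aristoff~\cite[Theorems 5.2 and 5.3]{aristoff}. They concern a trajectory spliced together from fragments of deterministic length, each of which starts exactly at the QSD given that the earlier ones did not escape. Such a trajectory has the correct escape law and makes the correct mean contribution to time averages. Aristoff deduces that asynchronous processors may splice their fragments in wall-clock order, \emph{provided the computing times are independent of the paths}, and he gives an example of bias without that hypothesis. The hypothesis is a serious restriction. It generally fails for adaptive time stepping, and for piecewise deterministic Markov processes (PDMPs) simulated by thinning.

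We make three contributions. First, we allow fragments with arbitrary starting points and with stopping times as lengths. We find a necessary and sufficient condition for the spliced trajectory to have the correct occupation measure up to every time. The condition implies consistency, and we bound the error by the extent to which it fails (Theorems~\ref{thm_exact} and~\ref{thm_stable}). Aristoff's two theorems are a special case.

Second, we remove the independence hypothesis, at the price of an explicit error. We \emph{backdate} each fragment: it is ranked by the wall-clock time at which its replica was younger by the dephasing time $\tau$. Let $\delta$ be the largest total variation distance between the QSD and the law of the process conditioned to survive for time $\tau$. For all nonanticipating computing times, the law of the escape point is wrong by at most $(R-1)\delta$ if the replicas start at the QSD, and by at most $(2R-1)\delta$ wherever they start (Theorem~\ref{thm_main}). No bound on the computing times or on their ratios is needed. When $\delta$ decays exponentially in $\tau$, a lag of order $\log R$ suffices for a given accuracy.

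Third, we show that an error of this size is unavoidable. Among all simulation methods that meet the wall-clock deadline of our algorithm, the worst-case escape point error of backdating is optimal within a factor of $4$, and within a factor $1+o(1)$ as $(R-1)\delta\to0$ (Theorem~\ref{thm_lower}). All of our results concern a single parallel step, and we claim optimality only for the escape point.

The closest error analysis is that of Simpson and Luskin~\cite{simpson}. They treat imperfect dephasing for overdamped Langevin dynamics on synchronous processors, and also arrive at a dephasing time of order $\log R$. ParSplice~\cite{parsplice} guards against timing bias by fixing the rank of a segment when the segment is requested; see also the discussion in~\cite[Section 6]{aristoff} and the Markov renewal analysis in~\cite{agarwal}. Bias from random computing times has been studied for independent replications~\cite{glynn,reia} and for Markov chain Monte Carlo~\cite{murray}. We have not found an earlier error bound for ParRep with path-dependent computing times. Our tools are classical. We use Dynkin's formula in the form of an occupation measure identity~\cite{pitman}, the comparison of a law with its integrated tail as in exponential approximation~\cite{pekoz}, and the familiar device of conditioning on a lagged past.

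Sections~\ref{sec_notation}--\ref{sec_parrep} fix notation and recall the background. Section~\ref{sec_fragments} treats general fragments, Section~\ref{sec_async} treats asynchronous computing, and Section~\ref{sec_pdmp} applies the results to PDMPs. The proofs are collected in Section~\ref{sec_proofs}.

\section{Notation}\label{sec_notation}

Let $X(t)_{t\ge0}$ be a time homogeneous strong Markov process with c\`adl\`ag paths in a Polish space. Time may be discrete, in which case all physical times are integers and $\int_0^t$ means $\sum_{s=0}^{t-1}$. A subscript on $\PP$ or $\EE$ gives the initial point or law, and $\LL$ denotes the law of a random object. We fix an open set $U$ and put $T=\inf\{t\ge0:X(t)\notin U\}$. Sets are measurable, and test functions $f,g$ on $U$ are bounded and measurable.

For a finite signed measure $\mu$ we write $\mu(f)=\int f\,d\mu$ and $\|\mu\|=\sup_A|\mu(A)|$. If $\mu$ has total mass zero, then
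\begin{equation}\label{osc}
|\mu(f)|\le\|\mu\|\,(\sup f-\inf f).
\end{equation}
The symbols $\wedge$ and $\vee$ denote minimum and maximum. The killed semigroup is $K_tf(x)=\EE_x[f(X(t));\,T>t]$.

\section{Metastability}\label{sec_meta}

Throughout we assume that $\PP_x(T<\infty)=1$ for every $x\in U$, and that the process has a QSD $\rho$ in $U$:
\[
\PP_\rho(X(t)\in\cdot\mid T>t)=\rho,\qquad t\ge0.
\]
This is implied by the hypotheses of~\cite{aristoff}, where $\PP_\rho(T<\infty)=1$ and the conditioned laws converge to $\rho$ from every starting point. Indeed, the set $N=\{x:\PP_x(T=\infty)>0\}$ has $\rho(N)=0$, while $\PP_x(X(t)\in N\mid T>t)\ge\PP_x(T=\infty)$, so convergence forces $N$ to be empty.

Put $\lambda=1/\EE_\rho T$ and $F_0(t)=\PP_\rho(T\le t)$, and let $\pi$ be the law of $X(T)$ under $\PP_\rho$. It is standard~\cite{collet} that $1-F_0(t)$ equals $e^{-\lambda t}$ in continuous time and $(1-\lambda)^t$ in discrete time, and that
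\begin{equation}\label{ideal}
\PP_\rho(T\le t,\,X(T)\in A)=F_0(t)\pi(A),\qquad
\EE_\rho\int_0^{T\wedge t}g(X(s))\,ds=\frac{F_0(t)}{\lambda}\rho(g).
\end{equation}

Given a time $\tau\ge0$, we measure relaxation to the QSD by
\begin{equation}\label{delta}
\mu_x=\PP_x(X(\tau)\in\cdot\mid T>\tau),\qquad \delta=\sup_x\|\mu_x-\rho\|.
\end{equation}
Here and below, $\mu_x$ is used only for those $x\in U$ with $\PP_x(T>\tau)>0$. We think of $U$ as metastable when some $\tau$ makes both $\delta$ and $\lambda\tau$ small. In that case the constant
\[
B=\lambda\sup_{x\in U}\EE_xT\in[1,\infty]
\]
is close to $1$:

\begin{lemma}\label{lem_B}
If $\delta<1$, then $B\le(1+\lambda\tau)/(1-\delta)$.
\end{lemma}

\section{Parallel replica dynamics}\label{sec_parrep}

ParRep follows one trajectory until it has spent long enough in a metastable set $U$ to be close to the QSD. A \emph{parallel step} then replaces the rest of the visit to $U$. It returns an escape time $T_{par}$, an escape point $X_{par}$, and a contribution to the time integral of a function $g$, whose mean we call $g_{par}$. Following~\cite{aristoff}, we call the parallel step \emph{consistent} if $(T_{par},X_{par})$ has the law of $(T,X(T))$ under $\PP_\rho$ and, for every $g$,
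\[
g_{par}=\EE_\rho\int_0^Tg(X(s))\,ds=\frac{\rho(g)}{\lambda}.
\]

The parallel step of~\cite{aristoff} joins fragments $X_m(t)_{0\le t\le t_m}$, $m\ge1$, with escape times $T_m$. Consistency is proved there under three hypotheses. The lengths $t_m$ are deterministic with infinite sum; given its starting point, each $X_m$ evolves as the process, independently of its predecessors; and
\begin{equation}\label{old}
\LL(X_m(0)\mid T_1>t_1,\ldots,T_{m-1}>t_{m-1})=\rho,\qquad m\ge1.
\end{equation}
An approximate version of~\eqref{old}, used one fragment at a time, gives an error proportional to the number of fragments, and that number is very large when $U$ is metastable. We will use instead that, when one fragment continues another, the error at the end of the first cancels the error at the start of the second.

\section{Trajectory fragments}\label{sec_fragments}

Let $X_m(t)_{t\ge0}$, $m\ge1$, be processes started in $U$, with escape times $T_m$. Let $t_m\in(0,\infty)$ be random lengths, and put
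\[
s_0=0,\qquad s_m=t_1+\cdots+t_m,\qquad L=\inf\{m\ge1:T_m\le t_m\}.
\]
We ask only that each fragment be simulated correctly and that the fragments not accumulate.

\begin{assumption}\label{A_frag}
For each $m\ge1$ there is a $\sigma$-algebra ${\mathcal H}_m$ such that:
\begin{itemize}
\item[(i)] $X_m(0)$, $s_{m-1}$ and $\{L\ge m\}$ are ${\mathcal H}_m$-measurable, and conditional on ${\mathcal H}_m$ the process $X_m$ has law $\PP_{X_m(0)}$;
\item[(ii)] $t_m$ is a stopping time for the filtration generated by ${\mathcal H}_m$ and $X_m$.
\end{itemize}
Moreover, $\sum_m\PP(L\ge m,\,s_{m-1}<t)<\infty$ for every $t$.
\end{assumption}

\begin{algo}[The general parallel step of~\cite{aristoff}, with random lengths]\label{alg_gen}\mbox{}

\noindent{\bf 1.} Set $T_{par}=s_{L-1}+T_L$ and $X_{par}=X_L(T_L)$. If $L=\infty$, set $T_{par}=\infty$.

\noindent{\bf 2.} Return these together with $\sum_{m=1}^L\int_0^{T_m\wedge t_m}g(X_m(s))\,ds$, whose mean is $g_{par}$.
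\end{algo}

Consider the spliced trajectory up to a time $t$. It uses fragment $m$ on the event $I_m=\{L\ge m,\,s_{m-1}<t\}$, and for a time at most $u_m=t_m\wedge(t-s_{m-1})$. Its occupation measure is
\[
\Gamma_t(g)=\EE\sum_{m\ge1}\one_{I_m}\int_0^{T_m\wedge u_m}g(X_m(s))\,ds.
\]
Define a finite signed measure on $U$ by counting starting points positively and surviving end points negatively:
\begin{equation}\label{nu}
\nu_t(f)=\EE\sum_{m\ge1}\one_{I_m}\Big(f(X_m(0))-f(X_m(u_m))\one_{T_m>u_m}\Big).
\end{equation}
The \emph{imbalance} of the fragments is
\[
\epsilon_t=\|\nu_t-\nu_t(U)\rho\|.
\]
It vanishes exactly when $\nu_t$ is a multiple of the QSD.

\begin{theorem}\label{thm_exact}
Under Assumption~\ref{A_frag}, the following are equivalent:
\begin{itemize}
\item[(a)] $\epsilon_t=0$ for every $t$;
\item[(b)] $\Gamma_t(g)=\EE_\rho\int_0^{T\wedge t}g(X(s))\,ds$ for every $t$ and $g$.
\end{itemize}
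Either one implies that Algorithm~\ref{alg_gen} is consistent.
\end{theorem}

\begin{theorem}\label{thm_stable}
Let Assumption~\ref{A_frag} hold, and put $\epsilon=\sup_t\epsilon_t$ and $\epsilon_\infty=\liminf_{t\to\infty}\epsilon_t$. If $T_{par}<\infty$ almost surely, then
\[
\|\LL(X_{par})-\pi\|\le\epsilon_\infty.
\]
If $B$ and $\epsilon$ are finite, then $\EE T_{par}<\infty$ and, for all $t$, $A$ and $g$,
\begin{align*}
|\PP(T_{par}\le t,\,X_{par}\in A)-F_0(t)\pi(A)|&\le(1+2B)\,\epsilon,\\
|\lambda g_{par}-\rho(g)|&\le2B\,\epsilon_\infty\|g\|_\infty.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor_exact}
Let Assumption~\ref{A_frag} hold. Suppose that for each $m$ there is a $\sigma$-algebra ${\mathcal H}_m'\subseteq{\mathcal H}_m$ for which $t_m$, $s_{m-1}$ and $\{L\ge m\}$ are measurable, and that $\LL(X_m(0)\mid{\mathcal H}'_m)=\rho$ on $\{L\ge m\}$. Then $\epsilon_t=0$ for all $t$, and Algorithm~\ref{alg_gen} is consistent.
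\end{corollary}

Theorems 5.2 and 5.3 of~\cite{aristoff} are the case in which $t_m$ is deterministic, ${\mathcal H}_m=\sigma(X_1,\ldots,X_{m-1},X_m(0))$ and ${\mathcal H}_m'=\sigma(\{L\ge m\})$. Condition (a) is strictly weaker than~\eqref{old}. For example, cut a single trajectory started at $\rho$ at a sequence of stopping times. The sum in~\eqref{nu} telescopes to $\nu_t=F_0(t)\rho$, although the later fragments need not start at $\rho$.

The corollary also shows that path-dependent computing times do no harm if the rank and length of each fragment are fixed first, and a fresh QSD sample is then drawn for it. That costs one dephasing per fragment. The algorithm of the next section needs only one per processor.

\section{Asynchronous computing}\label{sec_async}

Fix $\Delta t>0$ and an integer $\ell\ge0$, and put $\tau=\ell\Delta t$. For $r=1,\ldots,R$ let $\alpha_r$ be a law on $U$, for instance a point mass, with $q_r=\PP_{\alpha_r}(T>\tau)>0$.

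Processor $r$ computes \emph{pieces} $\omega^r_0,\omega^r_1,\ldots$ one at a time. The piece $\omega_j^r$ is a path of the process of length $\Delta t$, started at a point $\xi^r_j$. The point $\xi_0^r$ has law $\alpha_r$. If $\omega^r_j$ stays in $U$, then $\xi^r_{j+1}=\omega^r_j(\Delta t)$. Otherwise $\xi_{j+1}^r$ is a new sample from $\alpha_r$. The sequences on different processors are independent. The pieces thus form \emph{runs}, each launched from $\alpha_r$ and ended by an escape. A run is \emph{long} if its escape time exceeds $\tau$. The first long run on processor $r$ begins with the piece of index
\[
J_r=\min\{j\ge0:\ \omega^r_j,\ldots,\omega^r_{j+\ell-1}\text{ all stay in }U\}.
\]
Discarding the pieces with index below $J_r+\ell$ is the usual dephasing by rejection~\cite{lebris,simpson}.

For the analysis we imagine that the processors never stop, and that each piece takes a positive, finite wall-clock time. List all pieces in the order in which they are started, breaking ties by processor number. Let $r_k$ be the processor of the $k$th piece in this list, and let $n_r(k)=\#\{i\le k:r_i=r\}$.

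\begin{assumption}[Nonanticipating computing times]\label{A_causal}
Almost surely, every processor occurs infinitely often in $(r_k)_{k\ge1}$. There is a filtration $({\mathcal F}_k)_{k\ge0}$ such that, for every $k$:
\begin{itemize}
\item[(i)] $r_{k+1}$, the pieces $\omega^r_j$ with $j<n_r(k)$, and the points $\xi^r_{n_r(k)}$ are ${\mathcal F}_k$-measurable;
\item[(ii)] conditional on ${\mathcal F}_k$, the sequences $(\omega^r_j)_{j\ge n_r(k)}$, $r=1,\ldots,R$, are independent, and each evolves from $\xi^r_{n_r(k)}$ by the rule above.
\end{itemize}
\end{assumption}

This says only that the clock does not depend on random numbers that have not been drawn yet. To see this, suppose each piece, together with the launch that may follow it, is computed from its own seed, and that the seeds are iid. Suppose $r_{k+1}$ is any function of the seeds of the first $k$ pieces, the initial points, and outside noise, the last two being jointly independent of the seeds. Let these variables generate ${\mathcal F}_k$. The next seed to be used is selected by the ${\mathcal F}_k$-measurable index $r_{k+1}$. By induction the unused seeds are iid and independent of ${\mathcal F}_k$, so (i) and (ii) hold. In particular, the time spent on a piece may depend arbitrarily on that piece, on earlier pieces, and on the state of the machine.

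\begin{algo}[Backdated parallel step]\label{alg_back}\mbox{}

\noindent{\bf 1.} Let the processors compute their pieces, and record the wall-clock time at which each piece is started.

\noindent{\bf 2.} For every $r$ and every $j\ge J_r$, stamp the piece $\omega^r_{j+\ell}$ with the time at which $\omega^r_j$ was started. Let $X_1,X_2,\ldots$ be the stamped pieces in the order of their stamps.

\noindent{\bf 3.} Apply Algorithm~\ref{alg_gen} to these fragments, with $t_m\equiv\Delta t$. Stop when its output is determined.
\end{algo}

When $\ell=0$ and every $\alpha_r=\rho$, this is the wall-clock ordering of~\cite[Proposition 6.2]{aristoff}. When $\ell>0$, the rank of a fragment is settled a physical time $\tau$ before the fragment begins. The replica uses that time to forget whatever the clock has revealed about it. The following is our main result.

\begin{theorem}[Asynchronous computing]\label{thm_main}
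Let Assumption~\ref{A_causal} hold, let $\delta$ be given by~\eqref{delta}, and put
\[
\beta=\sum_{r=1}^R\big\|\PP_{\alpha_r}(X(\tau)\in\cdot\mid T>\tau)-\rho\big\|.
\]
Thus $\beta\le R\delta$ always, and $\beta=0$ if every $\alpha_r=\rho$. In Algorithm~\ref{alg_back}, $T_{par}<\infty$ almost surely, and the following hold.
\begin{itemize}
\item[(i)] $\|\LL(X_{par})-\pi\|\le\beta+(R-1)\delta$.
\item[(ii)] If $\delta<1$, so that $B\le(1+\lambda\tau)/(1-\delta)$, then for all $t$, $A$ and $g$,
\begin{align*}
|\PP(T_{par}\le t,\,X_{par}\in A)-F_0(t)\pi(A)|&\le(1+2B)(\beta+R\delta),\\
|\lambda g_{par}-\rho(g)|&\le2B\,(\beta+(R-1)\delta)\,\|g\|_\infty.
\end{align*}
\item[(iii)] The total variation distance between $\LL(T_{par},X_{par})$ and the law of $(T,X(T))$ under $\PP_\rho$ is at most $\delta/F_0(\Delta t)$. If $|\mu_x(A)-\rho(A)|\le\eta\,\rho(A)$ for all $x$ and $A$, it is also at most $\eta$.
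\item[(iv)] If every $\alpha_r=\rho$ and $(r_k)_{k\ge1}$ is independent of the pieces, the algorithm is consistent.
\end{itemize}
\end{theorem}

The bounds in (i) and (ii) do not grow as $\lambda\to0$, and those in (iii) do not depend on $R$. By (iv), backdating introduces no error in the setting of~\cite{aristoff}.

\begin{remark}\label{rmk_local}
The supremum in~\eqref{delta} can be small only if convergence to the QSD is uniform in the starting point. There is also a local bound. Let $\delta_r$ be the expected maximum of $\|\mu_x-\rho\|$ over the starting points $x$ of the pieces in the first long run of processor $r$. The proof of Theorem~\ref{thm_main} gives $\epsilon_t\le\beta+\delta_1+\cdots+\delta_R$, which can be used in Theorem~\ref{thm_stable}.
\end{remark}

The cost of backdating is a wait of $\ell+1$ pieces. Let $w_0$ be the first wall-clock time at which some processor completes a long run. Define the \emph{deadline} $W$ as the first time by which every processor has completed $\ell+1$ pieces after $w_0$.

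\begin{proposition}[Wall-clock time]\label{prop_time}
Under Assumption~\ref{A_causal}, Algorithm~\ref{alg_back} stops by time $W$. If moreover each processor $r$ starts at time $0$, never idles, and needs time at most $c_r$ per piece, then the algorithm stops by time
\[
\frac{L+J_1+\cdots+J_R}{1/c_1+\cdots+1/c_R}+(\ell+1)\max_rc_r.
\]
Here $L\le T_{par}/\Delta t+1$ and $\EE J_r\le\ell(1-q_r)/q_r$.
\end{proposition}

So the speeds of the processors add up, and the algorithm does not need to know them. The slowest processor sets the pace only for the last $\ell+1$ pieces. We ignore communication costs.

\subsection{A lower bound for all simulation methods}

We now compare Algorithm~\ref{alg_back} with every other way of producing an escape point by the same deadline. Take discrete time and $\Delta t=1$. An \emph{instance} consists of a Markov chain on ${\mathbb Z}$, a finite set $U$ that the chain can leave and on which the killed chain is irreducible and aperiodic, and a cost $c(r,x,y)>0$. The cost is the wall-clock time that processor $r$ spends on a step from $x$ that turns out to end at $y$. The deadline $W$ of an instance is defined as above, with runs launched from $\rho$ at no cost and with processors that start at time $0$ and never idle.

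A \emph{method} is a randomized procedure that knows $U$, $c$, $R$ and $\ell$, and that learns about the transition probabilities in only two ways. It may draw exact samples from $\rho$ for free. It may also simulate steps on the $R$ processors from starting points of its choice, and it sees the result of a step when the step is completed. It may restart, clone, move or abandon replicas. It stops at a wall-clock time $S$ and returns a point $\hat X$. We charge it for both error and lateness, through the loss
\begin{equation}\label{loss}
\|\LL(\hat X)-\pi\|+\sup_{w\ge0}\big(\PP(S\ge w)-\PP(W\ge w)\big).
\end{equation}
The second term is zero if $S$ is stochastically no larger than $W$, as it is for Algorithm~\ref{alg_back}.

\begin{theorem}[Optimality]\label{thm_lower}
Let $R\ge2$, and suppose that either $\ell\ge1$ and $0<d\le1$, or $\ell=0$ and $d=1$. Let ${\mathcal E}$ be the infimum over methods of the supremum of~\eqref{loss} over instances with $\delta\le d$. Then
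\[
\frac{(R-1)d}{\big(1+\sqrt{(R-1)d}\,\big)^2}\ \le\ {\mathcal E}\ \le\ \min\{1,(R-1)d\}.
\]
Algorithm~\ref{alg_back} with every $\alpha_r=\rho$ satisfies the upper bound. For any $\lambda_0>0$, the lower bound remains true if only instances with $\lambda\le\lambda_0$ are allowed.
\end{theorem}

The two bounds differ by a factor of at most $4$, and their ratio tends to $1$ as $(R-1)d\to0$. So the coefficient $R-1$ in Theorem~\ref{thm_main}(i) is sharp. The case $\ell=0$ shows that metastability does not rescue the plain wall-clock ordering. Even with exact QSD samples and arbitrarily small $\lambda$, its worst-case error is at least $1/4$, and it tends to $1$ as $R\to\infty$.

\section{ParRep for PDMPs}\label{sec_pdmp}

A nonexplosive PDMP is a c\`adl\`ag strong Markov process~\cite{davis}. When it is simulated by thinning, the work spent on a piece depends on the number of proposed jumps, and hence on the path. The consistency results for asynchronous PDMP algorithms in~\cite[Section 8]{aristoff} exclude such dependence. Assumption~\ref{A_causal} allows it, because the proposals can be counted as part of the seed of the piece. It remains to bound $\delta$.

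\begin{assumption}\label{A_cv}
For all $x\in U$ and $t\ge0$, $\PP_x(T>t)>0$. There are a law $\chi$ on $U$ and constants $t_*,a_1,a_2>0$ such that, for all $x\in U$ and $t\ge0$,
\[
\PP_x(X(t_*)\in\cdot\mid T>t_*)\ge a_1\chi,\qquad \PP_\chi(T>t)\ge a_2\,\PP_x(T>t).
\]
\end{assumption}

Champagnat and Villemonais~\cite[Theorem 1.1]{cv} prove that this condition is equivalent to uniform exponential convergence to the QSD, and that it gives
\begin{equation}\label{cvbound}
\delta\le2(1-a_1a_2)^{\lfloor\tau/t_*\rfloor}.
\end{equation}
Their examples include a PDMP, namely neutron transport in a suitable bounded domain.

\begin{corollary}\label{cor_pdmp}
Let Assumptions~\ref{A_causal} and~\ref{A_cv} hold, let $0<\varepsilon\le1$, and suppose that $\lfloor\tau/t_*\rfloor\ge(a_1a_2)^{-1}\log(4R/\varepsilon)$. Then, for any launch laws $\alpha_r$, Algorithm~\ref{alg_back} satisfies $\|\LL(X_{par})-\pi\|\le\varepsilon$ and
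\begin{align*}
|\PP(T_{par}\le t,\,X_{par}\in A)-F_0(t)\pi(A)|&\le(5+4\lambda\tau)\,\varepsilon,\\
|\lambda g_{par}-\rho(g)|&\le4(1+\lambda\tau)\,\varepsilon\|g\|_\infty.
\end{align*}
\end{corollary}

\section{Proofs}\label{sec_proofs}

\begin{proof}[Proof of Lemma~\ref{lem_B}]
Let $b_h=\sup_x\EE_x(T\wedge h)$, which is finite. If $\PP_x(T>\tau)=0$, then $\EE_xT\le\tau$. Otherwise the Markov property and~\eqref{osc} give
\[
\EE_x(T\wedge h)\le\tau+\EE_{\mu_x}(T\wedge h)\le\tau+1/\lambda+\delta b_h.
\]
Hence $(1-\delta)b_h\le\tau+1/\lambda$. Let $h\to\infty$.
\end{proof}

\subsection{The general parallel step}

Let Assumption~\ref{A_frag} hold. For $A\subseteq U^c$ and $h>0$, write
\[
F(t)=\PP(T_{par}\le t),\qquad H_A(x)=\PP_x(X(T)\in A),\qquad G_hg=\int_0^hK_sg\,ds.
\]

\begin{lemma}\label{lem_identity}
For all $t$, $A$, $h$ and $g$,
\begin{align}
\nu_t(H_A)&=\PP(T_{par}\le t,\,X_{par}\in A),\label{id1}\\
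\nu_t(G_hg)&=\Gamma_t(g-K_hg).\label{id2}
\end{align}
Moreover, $\nu_t(U)=F(t)$ and $\Gamma_t(1)=\int_0^t(1-F(s))\,ds$.
\end{lemma}

\begin{proof}
Let $u$ be a bounded stopping time of $X$. By the strong Markov property,
\begin{equation}\label{dyn1}
H_A(x)-\EE_x[H_A(X(u));\,T>u]=\PP_x(T\le u,\,X(T)\in A).
\end{equation}
Put $\bar g(s)=g(X(s))\one_{T>s}$. The same property gives
\begin{align}
G_hg(x)-\EE_x[G_hg(X(u));\,T>u]
&=\EE_x\Big(\int_0^h\bar g(s)\,ds-\int_u^{u+h}\bar g(s)\,ds\Big)\notag\\
&=\EE_x\int_0^u\big(\bar g(s)-\bar g(s+h)\big)\,ds\notag\\
&=\EE_x\int_0^{T\wedge u}(g-K_hg)(X(s))\,ds.\label{dyn2}
\end{align}
The last step uses the Markov property at time $s$, at which the event $\{u>s\}$ is known.

Conditional on ${\mathcal H}_m$, and on the event $I_m\in{\mathcal H}_m$, apply~\eqref{dyn1} and~\eqref{dyn2} to $X_m$ with $u=u_m$. Take expectations and sum over $m$. The sums converge absolutely because $\sum_m\PP(I_m)<\infty$. This gives~\eqref{id2}. It also gives~\eqref{id1}, because $T_m>0$ implies that $I_m\cap\{T_m\le u_m\}=\{L=m,\,T_{par}\le t\}$.

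Taking $A=U^c$, for which $H_A\equiv1$, shows that $\nu_t(U)=F(t)$. Almost surely only finitely many $I_m$ occur, so $\sum_m\one_{I_m}(T_m\wedge u_m)=T_{par}\wedge t$. Taking expectations gives the formula for $\Gamma_t(1)$.
\end{proof}

\begin{lemma}\label{lem_bounds}
Let $\epsilon=\sup_t\epsilon_t$. With the convention $\infty\cdot0=0$,
\begin{align}
|\PP(T_{par}\le t,\,X_{par}\in A)-F(t)\pi(A)|&\le\epsilon_t,\label{b1}\\
|\lambda\Gamma_t(g)-F(t)\rho(g)|&\le2B\epsilon_t\|g\|_\infty,\label{b2}\\
|F(t)-F_0(t)|&\le2B\epsilon.\label{b3}
\end{align}
\end{lemma}

\begin{proof}
The measure $\nu_t-F(t)\rho$ has mass zero and norm $\epsilon_t$. Since $0\le H_A\le1$ and $\rho(H_A)=\pi(A)$, the bound~\eqref{b1} follows from~\eqref{id1} and~\eqref{osc}.

Next, $|G_hg|\le B\|g\|_\infty/\lambda$, and $\rho(G_hg)=F_0(h)\rho(g)/\lambda$ by~\eqref{ideal}. So~\eqref{id2} and~\eqref{osc} give
\[
|\lambda\Gamma_t(g-K_hg)-F(t)F_0(h)\rho(g)|\le2B\epsilon_t\|g\|_\infty.
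\]
As $G_hg$ is bounded, the left side is zero when $\epsilon_t=0$, even if $B=\infty$. Because $T$ is finite from every starting point, $K_hg\to0$ boundedly as $h\to\infty$. This proves~\eqref{b2}.

For $g=1$ the factor $2$ can be dropped, since $G_h1\ge0$. Thus $b(t)=F(t)-\lambda\Gamma_t(1)$ satisfies $|b|\le B\epsilon$. Put $D(t)=\lambda\Gamma_t(1)-F_0(t)$, so that $F-F_0=D+b$. We have $F_0(t)=\lambda\int_0^t(1-F_0(s))\,ds$, so Lemma~\ref{lem_identity} gives
\[
D(t)=-\lambda\int_0^t\big(D(s)+b(s)\big)\,ds.
\]
The solution of this linear equation is
\[
D(t)=-\int_0^t\lambda e^{-\lambda(t-s)}b(s)\,ds
\qquad\text{or}\qquad
D(t)=-\sum_{s=0}^{t-1}\lambda(1-\lambda)^{t-1-s}b(s),
\]
in continuous or discrete time respectively. In both cases $|D|\le B\epsilon$, and~\eqref{b3} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_stable}]
If $T_{par}<\infty$ almost surely, let $t\to\infty$ in~\eqref{b1} along a sequence on which $\epsilon_t\to\epsilon_\infty$. This gives the bound on $X_{par}$. Now suppose $B\epsilon<\infty$. The bound on the joint law follows from~\eqref{b1} and~\eqref{b3}. By~\eqref{b2}, $\EE(T_{par}\wedge t)=\Gamma_t(1)$ is bounded in $t$, so $\EE T_{par}<\infty$. Hence $F(t)\to1$, and $\Gamma_t(g)\to g_{par}$ by dominated convergence. The last bound follows from~\eqref{b2}.
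\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_exact}]
Suppose (a) holds. Then $F=F_0$ by~\eqref{b3}, and (b) follows from~\eqref{b2} and~\eqref{ideal}. By~\eqref{b1} the pair $(T_{par},X_{par})$ has the correct law. In particular $\EE T_{par}<\infty$, and letting $t\to\infty$ in (b) gives $g_{par}=\rho(g)/\lambda$.

Conversely, (b) says that $\Gamma_t=F_0(t)\rho/\lambda$. Since $\rho(K_hg)=(1-F_0(h))\rho(g)$, the identity~\eqref{id2} becomes
\[
\nu_t(G_hg)=F_0(t)\rho(g)F_0(h)/\lambda.
\]
In discrete time, $h=1$ gives $\nu_t=F_0(t)\rho$. In continuous time, take $g$ continuous, divide by $h$, and let $h\downarrow0$. The paths are right continuous and $U$ is open, so $G_hg/h\to g$ boundedly on $U$. Again $\nu_t=F_0(t)\rho$, which gives (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_exact}]
Both $I_m$ and $u_m$ are ${\mathcal H}'_m$-measurable. Conditioning first on ${\mathcal H}_m$ and then on ${\mathcal H}'_m$, the $m$th term of~\eqref{nu} is
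\[
\EE\big[\one_{I_m}(f-K_{u_m}f)(X_m(0))\big]=\EE\big[\one_{I_m}F_0(u_m)\big]\rho(f).
\]
So $\nu_t$ is a multiple of $\rho$, and Theorem~\ref{thm_exact} applies.
\end{proof}

\subsection{The backdated parallel step}

Let Assumption~\ref{A_causal} hold. For $k\ge0$ and $1\le r\le R$, define
\[
j^r_k=n_r(k)\vee J_r,\qquad x^r_k=\xi^r_{j^r_k},\qquad y^r_k=\xi^r_{j^r_k+\ell}.
\]
The pieces of processor $r$ that take their stamps from the first $k$ pieces started are the $\omega^r_j$ with $J_r+\ell\le j<j^r_k+\ell$. Thus $y^r_k$ is the starting point of its next fragment. Let $E^r_k$ be the event that the pieces $\omega^r_j$ with $J_r\le j<j_k^r+\ell$ all stay in $U$. Let ${\mathcal G}^r_k$ be generated by ${\mathcal F}_k$, by all past and future pieces of the other processors, and by $J_r$, $x^r_k$ and $E^r_k$.

\begin{lemma}\label{lem_lag}
(i) On $E^r_k$, the conditional law of $y^r_k$ given ${\mathcal G}^r_k$ is $\mu_{x^r_k}$.

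(ii) Conditional on ${\mathcal G}^r_k$ and $y^r_k$, the piece $\omega^r_{j^r_k+\ell}$ has the law of the process started at $y^r_k$.
\end{lemma}

\begin{proof}
Condition on ${\mathcal F}_k$ and on the pieces of the other processors. This fixes $n=n_r(k)$, the pieces of processor $r$ with index below $n$, and $\xi^r_n$. By Assumption~\ref{A_causal}(ii), the later pieces of processor $r$ still evolve by their Markovian rule. We drop the superscript $r$.

Fix $i\ge0$ and put $j=n\vee i$. Let $C_i$ be the event that $\omega_i$ begins a run and that no earlier run is long. It is determined by the pieces with index below $i$. We have
\[
\{J_r=i\}\cap E_k=\Big(C_i\cap\{\omega_i,\ldots,\omega_{j-1}\text{ stay in }U\}\Big)\cap\{\omega_j,\ldots,\omega_{j+\ell-1}\text{ stay in }U\}.
\]
The event in parentheses is determined by the pieces with index below $j$. Since $j\ge n$, the Markov property applies at index $j$. Given those pieces and $\xi_j$, the last event says that the process started at $\xi_j$ survives for time $\tau$, and on that event $\xi_{j+\ell}$ is its position at time $\tau$. So, given $\{J_r=i\}\cap E_k$ and $\xi_j$, the law of $\xi_{j+\ell}$ is $\mu_{\xi_j}$. This proves (i).

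For (ii), the events $\{J_r=i\}$ and $\{J_r=i\}\cap E_k$ and the point $\xi_j$ are determined by $\xi_{j+\ell}$ and the pieces with index below $j+\ell$. Apply the Markov property at the index $j+\ell\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Each $J_r$ is finite because $q_r>0$. Every run ends, and the last piece of a long run receives a stamp. Hence $L$ and $T_{par}$ are finite almost surely. The law of $\xi^r_{J_r+\ell}$ is $\PP_{\alpha_r}(X(\tau)\in\cdot\mid T>\tau)$. This is a mixture of the laws $\mu_x$, so $\beta\le R\delta$.

\emph{The order of the fragments.} Define $\kappa_m$ by requiring that $X_m$ take its stamp from the $(\kappa_m+1)$th piece started. Then
\[
\{\kappa_m=k\}=\Big\{\sum_{r=1}^R(j^r_k-J_r)=m-1,\ \ n_{r_{k+1}}(k)\ge J_{r_{k+1}}\Big\},
\]
and
\begin{equation}\label{events}
\{\kappa_m=k,\,L\ge m\}=\{\kappa_m=k\}\cap E^1_k\cap\cdots\cap E^R_k.
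\end{equation}
Both events belong to ${\mathcal G}^r_k$ for every $r$. On $\{\kappa_m=k,\,r_{k+1}=r\}$, the fragment $X_m$ is the piece $\omega^r_{j^r_k+\ell}$, and $X_m(0)=y^r_k$.

Sum over $k$ and $r$. Lemma~\ref{lem_lag}(ii) shows that, given $X_m(0)$ and $\one_{L\ge m}$, the fragment $X_m$ has the law of the process started at $X_m(0)$. Continue each fragment beyond time $\Delta t$ with independent randomness, which does not affect the output. Then Assumption~\ref{A_frag} holds with ${\mathcal H}_m=\sigma(X_m(0),\one_{L\ge m})$. In the same way, Lemma~\ref{lem_lag}(i) and~\eqref{events} show that
\begin{equation}\label{mixture}
\LL(X_m(0)\mid L\ge m)\text{ is a mixture of the laws }\mu_x.
\end{equation}

\emph{The imbalance.} Fix $t>0$, and write $t=(m-1)\Delta t+u$ with $0<u\le\Delta t$. The fragments that enter~\eqref{nu} are $X_1,\ldots,X_N$, where $N=L\wedge m$. Let $a=r_{\kappa_N+1}$ be the processor of $X_N$. Fix $A\subseteq U$ and put $f=\one_A-\rho(A)$, so that $\nu_t(f)=\nu_t(A)-\nu_t(U)\rho(A)$.

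Those among $X_1,\ldots,X_{N-1}$ that belong to processor $r$ are consecutive pieces of one run, and they stay in $U$. Their terms in~\eqref{nu} therefore telescope to $f(\xi^r_{J_r+\ell})-f(y^r_{\kappa_N})$. This is true also when there are none. The fragment $X_N$ starts at $y^a_{\kappa_N}$, and its end point can contribute only if $L\ge m$. Hence
\begin{equation}\label{telescope}
\nu_t(f)=\sum_{r=1}^R\EE f(\xi^r_{J_r+\ell})
-\sum_{r=1}^R\EE\big[f(y^r_{\kappa_N});\,a\ne r\big]
-\EE\big[K_uf(X_m(0));\,L\ge m\big].
\end{equation}
The first sum is at most $\beta$ in absolute value.

For the second sum, fix $r$ and partition $\{a\ne r\}$ into the events
\[
D_{i,k}=\{N=i,\ \kappa_i=k,\ r_{k+1}\ne r\},\qquad 1\le i\le m,\quad k\ge0.
\]
If $i=m$, then $D_{i,k}=\{\kappa_i=k,\,L\ge i,\,r_{k+1}\ne r\}$. If $i<m$, there is the further requirement that $X_i$ escapes, and here $X_i$ is a piece of a processor other than $r$. In both cases~\eqref{events} shows that $D_{i,k}\in{\mathcal G}^r_k$ and $D_{i,k}\subseteq E^r_k$. By Lemma~\ref{lem_lag}(i),
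\begin{equation}\label{loose}
\big|\EE[f(y^r_k);\,D_{i,k}]\big|\le\EE\big[\|\mu_{x^r_k}-\rho\|;\,D_{i,k}\big]\le\delta\,\PP(D_{i,k}).
\end{equation}
So the second sum is at most $\delta\sum_r\PP(a\ne r)=(R-1)\delta$ in absolute value.

For the last term, $K_uf$ takes values in $[-\rho(A),1-\rho(A)]$, and $\rho(K_uf)=0$. By~\eqref{mixture} and~\eqref{osc}, that term is at most $\delta\,\PP(L\ge m)$ in absolute value. Taking the supremum over $A$,
\[
\epsilon_t\le\beta+(R-1)\delta+\delta\,\PP(L\ge m).
\]
Thus $\epsilon\le\beta+R\delta$ and $\epsilon_\infty\le\beta+(R-1)\delta$. Parts (i) and (ii) now follow from Theorem~\ref{thm_stable} and Lemma~\ref{lem_B}.

To obtain Remark~\ref{rmk_local}, split the last term of~\eqref{telescope} over the events $\{L\ge m,\,\kappa_m=k,\,r_{k+1}=r\}$, and use only the first inequality of~\eqref{loose}, with $K_uf$ in place of $f$ on these events. For fixed $r$, these events and the $D_{i,k}$ are disjoint. On each of them, $x^r_k$ is the starting point of a piece in the first long run. Together they contribute at most $\delta_r$.

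\emph{Part (iii).} Put $p=F_0(\Delta t)$. Define the outcome of a fragment to be its escape time and escape point if it escapes by time $\Delta t$, and a symbol $\dagger$ otherwise. Let $Q_m$ be the law of the outcome of $X_m$ given $L\ge m$, and let $Q$ be the law of the outcome of a fragment started at $\rho$. If $\PP(L\ge m)=0$, put $Q_m=Q$. By~\eqref{mixture}, $\|Q_m-Q\|\le\delta$. Under the hypothesis on $\eta$, every set $C$ of outcomes with $\dagger\notin C$ satisfies $|Q_m(C)-Q(C)|\le\eta Q(C)\le\eta p$. Passing to complements for the other sets gives $\|Q_m-Q\|\le\eta p$.

The pair $(T_{par},X_{par})$ is a function of the index and the value of the first outcome other than $\dagger$. Its law is the same as if the outcomes were independent with laws $Q_m$. If they are instead independent with law $Q$, the same function has the law of $(T,X(T))$ under $\PP_\rho$. Couple these two sequences maximally, independently for each $m$. The results differ only if the sequences differ at some index $m$ before which the second sequence shows only $\dagger$. That has probability at most $\sum_m(1-p)^{m-1}\|Q_m-Q\|$, which proves (iii).

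\emph{Part (iv).} Condition on $(r_k)_{k\ge1}$ and $J_1,\ldots,J_R$. This fixes $k=\kappa_m$ and $r=r_{k+1}$. The first long runs, viewed from physical time $\tau$ on, are then independent copies of the process started at $\rho$. By~\eqref{events}, conditioning further on $L\ge m$ requires each copy to survive for a fixed time, and $X_m(0)$ is the position of copy $r$ at the end of its time. Its law is therefore $\rho$. So $\LL(X_m(0)\mid L\ge m)=\rho$, and Corollary~\ref{cor_exact} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_time}]
Let $w_*$ be the stamp of $X_L$. The pieces of processor $r$ up to index $j+\ell$ determine whether $j\ge J_r$, and they include the fragment stamped by $\omega^r_j$ if so. The output is therefore known once each processor has completed the last piece that it started by time $w_*$, and $\ell$ pieces more.

The piece that ends a long run at time $w_0$ is an escaping fragment with stamp earlier than $w_0$. Hence $w_*<w_0$, and the algorithm stops by time $W$.

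Under the further hypotheses, it stops by time $w_*+(\ell+1)\max_rc_r$. Processor $r$ starts at least $w_*/c_r$ pieces before time $w_*$. Every piece started before $w_*$ either provides one of the first $L$ stamps, or is one of the $J_1+\cdots+J_R$ pieces that provide no stamp. So $w_*\sum_r1/c_r\le L+\sum_rJ_r$. Finally, $T_{par}>(L-1)\Delta t$, and the first long run on processor $r$ is preceded on average by $(1-q_r)/q_r$ runs, each with at most $\ell$ pieces.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_pdmp}]
By~\eqref{cvbound}, $\delta\le\varepsilon/(2R)\le1/2$. Hence $\beta+R\delta\le\varepsilon$ and $B\le2(1+\lambda\tau)$. Apply Theorem~\ref{thm_main}(i)--(ii).
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
The computing times of an instance satisfy Assumption~\ref{A_causal}. So the upper bound follows from Theorem~\ref{thm_main}(i) and Proposition~\ref{prop_time}. For the lower bound we construct instances that differ only in the name of one escape point. A method can learn that name only by completing a very slow step.

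\emph{The chain.} Fix $\theta\in(0,d)$, numbers $v,h\in(0,1)$, and an integer $M\ge1$. If $\ell\ge1$, choose $\gamma\in(0,1)$ with $\theta<\gamma^\ell<d$. If $\ell=0$, read $\gamma^\ell$ as $1$. Let $U=\{0,1,\ldots,\ell+1\}$ and $Z=\{-2,\ldots,-M-1\}$. For each $z\in Z$, define a chain with transition probabilities
\begin{align*}
&P(0,1)=hv,\qquad P(0,-1)=h(1-v),\qquad P(0,0)=1-h,\\
&P(j,j+1)=\gamma,\qquad P(j,0)=1-\gamma\qquad(1\le j\le\ell),\\
&P(\ell+1,z)=\theta/\gamma^\ell,\qquad P(\ell+1,0)=1-\theta/\gamma^\ell.
\end{align*}
States outside $U$ are absorbing. The killed chain is irreducible and aperiodic, and it does not depend on $z$. By the Perron--Frobenius theorem it has a unique QSD $\rho$, which is positive and satisfies $\rho K_1=(1-\lambda)\rho$. This equation at state $0$ gives $\lambda\le h$. At the other states it gives $\rho(j)\le h(1-h)^{-j}$ for $j\ge1$. So $\rho(0)\to1$ as $h\to0$.

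We check that $\delta\le d$ for small $h$. This is trivial if $\ell=0$, so let $\ell\ge1$ and consider the limiting chain with $h=0$. It survives for $\ell$ steps with positive probability from every state of $U$. Given survival, it is then at $0$ unless it started at $1$, in which case it is at $0$ with probability $1-\gamma^\ell$. By continuity, $\delta\to\gamma^\ell<d$ as $h\to0$.

From state $1$, the chain reaches $z$ before $0$ with probability $\theta$. Hence
\[
\pi_0:=\PP_0(X(T)=z)=\frac{v\theta}{1-v+v\theta},
\]
and $\pi(z)\to\pi_0$ as $h\to0$.

\emph{The costs.} Let $\Lambda>\ell+2$. A step that ends in $Z$ costs $\Lambda^3$ on every processor. Any other step costs $\Lambda$ on processor $R$. On processors $1,\ldots,R-1$, the step $0\to1$ costs $\Lambda^2$ and the remaining steps cost $1$. These costs do not depend on $z$.

\emph{The deadline.} Consider the runs that define $W$. Let $A_1$ be the event that the first $\ell+2$ runs of every processor start at $0$, and that the first run of every processor has $\ell<T<\Lambda$. Then $\PP(A_1)\to1$ if we let $\Lambda\to\infty$ and then $h\to0$. Let $A_2$ be the event that at least one of the following occurs:
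\begin{itemize}
\item[(1)] the first run of some processor $r<R$ escapes without visiting state $1$;
\item[(2)] the first run of processor $R$ ends at $-1$.
\end{itemize}
Given that all first runs start at $0$, the complement of $A_2$ has probability $v^{R-1}\pi_0$.

We claim that $W<\Lambda^3$ on $A_1\cap A_2$. On this event all first runs are long, so $w_0$ is the first time at which any run is completed. No processor $r<R$ completes a step $0\to1$ before time $\Lambda^2$. If (1) occurs, then $w_0<\Lambda$, and at that time processor $R$ is still on its first step. If (1) does not occur, then no processor $r<R$ completes a run before time $\Lambda^2$, and by (2) processor $R$ completes its first run at $w_0<\Lambda^2$.

In either case, the first step that each processor completes after $w_0$ starts from $0$. The first $\ell+1$ steps that it completes after $w_0$ lie within its first $\ell+2$ runs, all of which start at $0$. It takes at least $\ell+2$ steps to go from $0$ to $z$. So none of these steps ends in $Z$, and each costs at most $\Lambda^2$. Thus $W<(\ell+2)\Lambda^2<\Lambda^3$, as claimed. It follows that
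\begin{equation}\label{late}
\PP(W\ge\Lambda^3)\le v^{R-1}\pi_0+\PP(A_1^c).
\end{equation}

\emph{An arbitrary method.} Run a method on all $M$ instances with the same random numbers, so that its samples from $\rho$ agree and its simulated steps agree except for the name of $z$. No step that ends at $z$ is completed before time $\Lambda^3$. So the event $\{S<\Lambda^3\}$, and the value of $\hat X$ on that event, are the same in all $M$ instances. For at least one $z\in Z$, then,
\[
\PP(\hat X=z)\le1/M+\PP(S\ge\Lambda^3)
\]
in the instance with escape point $z$. In that instance the loss~\eqref{loss} is at least
\[
\pi(z)-\PP(\hat X=z)+\PP(S\ge\Lambda^3)-\PP(W\ge\Lambda^3)
\ \ge\ \pi(z)-\frac1M-v^{R-1}\pi_0-\PP(A_1^c),
\]
by~\eqref{late}. Let $M\to\infty$ and $\Lambda\to\infty$, then $h\to0$, and then $\theta\uparrow d$. Since $\lambda\le h$, we need only instances with $\lambda\le\lambda_0$. With $n=R-1$, we obtain
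\[
{\mathcal E}\ge(1-v^n)\,\frac{vd}{1-v+vd}\qquad\text{for every }v\in(0,1).
\]
Choose $v=1/(1+\sqrt{d/n})$. The second factor equals $\sqrt{nd}/(1+\sqrt{nd})$. By Bernoulli's inequality $v^{-n}\ge1+\sqrt{nd}$, so the first factor is at least as large. This proves the lower bound.
\end{proof}

\end{document}
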